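# Vehicle dispatching without randomized prices is hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ride-sharing platforms use prices both to earn money and to move vehicles. Chen, Shen, Tang and Zuo showed that the most profitable pricing and dispatching scheme can be computed exactly if identical requests may be quoted different, random prices. We show that this result has no deterministic counterpart, even approximately.

We maximize fares minus driving costs, either over stable schemes in a static environment or over all schemes in a finite-horizon dynamic environment. With $n$ regions, the best deterministic scheme cannot be approximated in polynomial time within any constant unless P = NP. Under the Exponential Time Hypothesis, it cannot be approximated within $n^{\gamma/\log\log n}$ for some $\gamma>0$. Both results hold with unit travel times, a uniform cost and two passenger values per route. When an optimal randomized scheme keeps at least a $1/\kappa$ share of its fares as profit, for a large constant $\kappa$, the best polynomial-time ratio is $\Theta(\log\kappa)$ unless P = NP. Finally, the worst-case gain from randomization is exactly $n+1$ for stable schemes and exactly $T+1$ over $T$ time steps.

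## 1 Introduction

In a ride-sharing market, the price of a trip determines both what the trip earns and how many vehicles reach its destination. Pricing and dispatching therefore have to be designed together. Chen, Shen, Tang and Zuo [1] solve this joint problem without assuming concave revenue curves. They iron each curve, solve a convex flow program, and implement the ironed curves by price lotteries.

A lottery charges different fares to passengers who request the same trip at the same time, which a platform may be unable or unwilling to do. It is natural to ask whether the lotteries can be removed. There are reasons for hope. Without driving costs they gain at most a factor of two, and in a static environment at most $n$ of the roughly $n^2$ routes need one.

In this paper, we show that the lotteries are essential once driving is costly. A high price earns a premium on its own route, but it restricts the supply of vehicles to larger markets downstream. A lottery can nearly eliminate this conflict. With single prices the platform must choose which premiums to give up, and that choice is hard.

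### 1.1 Our contribution

Our main result is an almost polynomial lower bound (Theorem 3.1). Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm approximates the best deterministic profit within $n^{\gamma/\log\log n}$. The benchmark is itself deterministic, so the loss is purely computational. The result covers stable schemes in static environments and arbitrary schemes in dynamic ones. The proof builds a subnetwork that looks like a single route to all larger markets, which allows a hard instance to be substituted into itself.

These instances have very thin profit margins, and we determine how the difficulty depends on the margin. If an optimal randomized scheme has a fare-to-profit ratio of at most $\kappa$, rounding the solution of [1] gives a $(6+2\ln\kappa)$-approximation (Theorem 5.1). For every large constant $\kappa$, a ratio of $(\ln\kappa)/300$ is NP-hard (Theorem 4.1). This second reduction uses only polynomially bounded numbers.

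We also find the exact worst-case ratio between randomized and deterministic profit: $n+1$ for stable schemes and $T+1$ for horizon $T$ (Theorem 5.1). We do not close the gap between the computational bounds $n^{\gamma/\log\log n}$ and $n+1$.

### 1.2 Related work

The closest work is by Zhao, Chen, Zhang and Zhou [2], who study the finite-horizon problem with driving costs and one price per trip. They prove it NP-hard, solve it under a regularity condition, and suggest ironing as an approximation otherwise. Our Theorem 4.1 shows that their problem has no constant-factor approximation unless P = NP.

Banerjee, Freund and Lykouris [3] obtain guarantees for finite fleets, assuming concave reward curves. Bhawalkar, Kollias and Purohit [4] give a constant-factor approximation for gross fares under a time budget. Waserhole, Jost and Brauner [5] prove APX-hardness in a different model, where requests are served first come, first served.

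Several of our tools come from elsewhere. Amplifying a gap by self-substitution was used for longest paths by Karger, Motwani and Ramkumar [6] and for largest bonds by Duarte et al. [7]. Placing a hard instance at every node of a tree follows Halperin and Krauthgamer [8]. Lemma 4.2 is a version of the four-query tests of Håstad [9] and Holmerin [10]. Section 5 uses a Shapley–Folkman type count and the logarithmic scaling argument familiar from envy-free pricing [11].

## 2 Model

We use the model of [1], keeping empty trips as separate variables.

**Requests.** A city is a strongly connected digraph on $n$ regions, with positive integer travel times $\Delta\tau(e)$. An *arc* is an edge in the static environment, and an edge with a departure time in $\{1,\dots,T\}$ in the dynamic environment. Requests on arc $a$ have finitely many positive values $p_{a,1}>p_{a,2}>\cdots$. The mass of requests with value at least $p_{a,k}$ is $D_{a,k}>0$. All data are rationals written in binary.

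**Drivers.** There is a unit mass of non-atomic drivers. Driving along $a$ costs $c_a\ge0$ per unit, with or without a passenger. Waiting is free.

**Schemes.** A scheme serves a mass $s_{a,k}\ge0$ at price $p_{a,k}$ and sends a mass $z_a\ge0$ of empty vehicles, subject to

$$\sum_k s_{a,k}/D_{a,k}\le 1. \tag{2.1}$$

The $k$-th term is the probability with which $p_{a,k}$ must be quoted. The flow on $a$ is $q_a=z_a+\sum_k s_{a,k}$. A scheme is *deterministic* if each arc has at most one positive $s_{a,k}$. Such a scheme may still reject requests and move empty vehicles.

**Static and dynamic environments.** In the static environment we consider *stable* schemes: $q$ is a circulation with $\sum_e\Delta\tau(e)q_e\le1$. In the dynamic environment, $q$ and the waiting drivers form a flow in the time-expanded network, starting from a given distribution. Trips may end after time $T$.

**Design objectives.** Let $\mathrm{GMV}=\sum p_{a,k}s_{a,k}$ and $\mathrm{COST}=\sum c_aq_a$. The *profit*, called revenue in [1], is $\mathrm{GMV}-\mathrm{COST}$. Its maximum over all schemes is $\mathrm{RAND}$, the value of a linear program. Its maximum over deterministic schemes is $\mathrm{DET}$. An instance has *margin at least $1/\kappa$* if some optimal scheme has $\mathrm{GMV}\le\kappa\cdot\mathrm{RAND}$.

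An instance is *simple* if its digraph is complete, all travel times are 1, all arcs have the same cost, and each arc has at most two passenger values.

### 2.1 Reducing to gate networks

Both lower bounds are proved for the following problem.

**Definition 2.1.** A *gate network* $H$ is an acyclic digraph without parallel edges, with a root that has no entering edge. Each edge has a capacity $U_e>0$. Some edges are *gates*, and these also have a threshold $0<h_e\le U_e$ and a premium $b_e>0$.

A *plan* consists of a set $S$ of *closed* gates and a vector $0\le f\le U$ such that $f_e\le h_e$ on $S$, and outflow is at most inflow at every node except the root. Its value is $\sum_{e\in S}b_ef_e$. The maximum value is $\operatorname{val}(H)$.

The vector $f$ decomposes into paths from the root. Hence, if a node set $W$ excludes the root, the flow entering $W$ bounds both the flow leaving $W$ and the flow on any edge inside $W$.

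**Lemma 2.2.** Let $H$ have total capacity $\bar U$, largest premium $b$, and at most $L$ edges on any path. In polynomial time one can construct a simple static instance, and a simple dynamic instance with $T=L$, whose regions are the nodes of $H$ and which satisfy

$$\mathrm{DET}=\operatorname{val}(H)/(2\bar U).$$

Both have margin at least $\operatorname{val}(H)/(6Lb\bar U)$.

*Proof.* Set the cost to $c=2Lb$ and let $\sigma=1/(2\bar U)$. Put a mass $\sigma U_e$ of requests on each edge $e$ of $H$. On a gate, a mass $\sigma h_e$ of these have value $c+b_e$. All others have value $c$.

In the static instance, add return requests of value $c$ from each non-root node $v$ to the root. Their mass is $\sigma$ times the capacity entering $v$. In the dynamic instance, all drivers start at the root. The requests on $(u,v)$ appear only at time $\ell(u)+1$, where $\ell(u)$ is the length of a longest path of $H$ ending at $u$. In both cases the total mass of requests is at most 1.

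Given a plan, charge $c+b_e$ on closed gates and $c$ elsewhere, and serve $\sigma f$. In the static instance, each node's excess serves return requests. The fleet suffices, and the profit is $\sigma$ times the value of the plan.

Conversely, decompose a deterministic scheme into simple cycles or driver trajectories, distinguishing occupied trips from empty ones. An occupied trip earns its premium or zero, and an empty trip loses $c$.

- A trajectory collects at most $Lb<c$ in premiums.
- A simple cycle with $k\ge1$ empty trips has at most one occupied return trip. Its other trips form at most $k+1$ paths of $H$, so they collect at most $(k+1)Lb\le kc$.

We can therefore delete every cycle or trajectory containing an empty trip without losing profit. The remaining flow on $H$, divided by $\sigma$, is a plan whose closed gates are those with the high price.

Finally, every scheme has $\mathrm{GMV}\le c+b\le3Lb$, and $\mathrm{RAND}\ge\mathrm{DET}$. This gives the margin. ∎

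## 3 Hardness in the Number of Regions

In this section, we prove the main result.

**Theorem 3.1.** There is a constant $\gamma>0$ such that, in either environment and even on simple instances, no polynomial-time algorithm approximates $\mathrm{DET}$ within

1. any constant, unless P = NP;
2. $2^{(\log n)^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$, unless NP has quasi-polynomial-time algorithms;
3. $n^{\gamma/\log\log n}$, unless ETH fails.

The theorem will follow from Lemmas 3.2 and 3.3, which encode the independence number of a graph and raise it, after a shift, to an arbitrary power.

### 3.1 The nested network

Let $\Gamma$ be a graph with vertices $1,\dots,\nu$, with $e(\Gamma)$ edges, and with independence number $\alpha(\Gamma)$. Put

$$m=\nu+2e(\Gamma),\qquad A=\alpha(\Gamma)+2e(\Gamma).$$

Among the positions $1,\dots,m$, the first $\nu$ are *vertex* positions. The $k$-th edge of $\Gamma$ has a *guard* at position $\nu+2k-1$ and a *test* at position $\nu+2k$.

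Fix a depth $d$, and let $N=m^d$ and $M=25N^2$. The network $H_d$ has $2N$ nodes, which lie on a path called the *spine*:

$$x_1\to y_1\to x_2\to y_2\to\cdots\to x_N\to y_N.$$

The root is $x_1$, and every spine edge has capacity $2M^N$. Gate $j$ is the edge $(x_j,y_j)$. It has threshold $M^j$ and premium $M^{-j}$, so it can earn at most 1.

We divide $\{1,\dots,N\}$ recursively into *blocks*. The whole interval is a block, and each block $B$ with more than one element splits into $m$ equal consecutive children $B_1,\dots,B_m$. Write $\operatorname{in}(B)=x_{\min B}$ and $\operatorname{out}(B)=y_{\max B}$. Each such $B$ *owns* the following shortcuts, all of capacity $2M^{\max B}$:

- an edge from $\operatorname{in}(B)$ to $\operatorname{in}(B_i)$, for each vertex or guard position $i\ge2$;
- edges from $\operatorname{out}(B_u)$ and $\operatorname{out}(B_v)$ to $\operatorname{in}(B_i)$, where $i$ is the test of the edge $uv$.

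A shortcut with head $x_j$ is owned by the smallest block containing both $j-1$ and $j$. It follows that there are no parallel edges, and at most $4N$ edges in total.

Intuitively, a shortcut is wide enough for every gate of its owner, but negligible for every later gate. Later gates can be supplied through a block only along its spine. Closing any gate in a block therefore closes the whole block to them.

### 3.2 The value of the network

**Lemma 3.2.** $\operatorname{val}(H_d)\ge A^d$.

*Proof.* Let $I$ be a maximum independent set. Call the whole interval *good*. Call a child $B_i$ of a good block good if $i$ is a guard, a test, or a member of $I$. There are $A^d$ good singletons, and we close exactly their gates.

For each good child $B_i$ of $B$, we choose a path from $\operatorname{in}(B)$ to $\operatorname{in}(B_i)$. If $i$ is a vertex or a guard, use its shortcut, or the empty path when $i=1$. If $i$ is a test, its edge has an endpoint $u\notin I$. Reach $\operatorname{in}(B_u)$ in the same way, follow the spine through $B_u$, and take the shortcut to $\operatorname{in}(B_i)$. Since $B_u$ is not good, these paths meet no closed gate. The only shortcuts they use are owned by $B$.

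For each closed gate $j$, concatenate these paths along the blocks containing $j$. Send $M^j$ units along the resulting path and through gate $j$. A closed gate carries only its own flow. A shortcut owned by $B$ carries at most $\sum_{j\in B}M^j\le2M^{\max B}$, and a spine edge carries at most $2M^N$. The plan is feasible, and each closed gate earns 1. ∎

**Lemma 3.3.** $\operatorname{val}(H_d)\le A^d+1$.

*Proof.* Fix a plan. Call gate $j$ *active* if it is closed and carries at least $M^j/N$. Call a block active if it contains an active gate. Inactive gates earn at most 1 in total. It therefore suffices to show that every block has at most $A$ active children.

First, suppose a block $C$ contains a closed gate $j$. Let $W$ consist of the spine nodes from $y_j$ to $\operatorname{out}(C)$. An edge entering $W$ is either gate $j$ or a shortcut with head $x_k$, where $j<k\le\max C$. In the second case $C$ contains both $k-1$ and $k$, so it contains the owner of the shortcut. Every entering edge thus carries at most $2M^{\max C}$, and

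$$\text{the flow leaving }\operatorname{out}(C)\text{ is at most }8N\,M^{\max C}. \tag{3.1}$$

Now fix a block $B$ and an edge $uv$ of $\Gamma$, with guard $i-1$ and test $i$. Suppose $B_u$, $B_v$ and $B_{i-1}$ are all active. Exactly three edges enter the nodes of $B_i$, and their tails are $\operatorname{out}(B_u)$, $\operatorname{out}(B_v)$ and $\operatorname{out}(B_{i-1})$. By (3.1), each gate of $B_i$ carries at most

$$24N\,M^{\min B_i-1}<M^{\min B_i}/N.$$

Hence $B_i$ is inactive.

Let $X$ be the set of vertices $u$ with $B_u$ active, and let $e(X)$ count the edges inside $X$. Each of these edges has an inactive guard or an inactive test. So $B$ has at most $|X|-e(X)+2e(\Gamma)$ active children. Deleting one endpoint of each edge inside $X$ leaves an independent set, so $|X|-e(X)\le\alpha(\Gamma)$. ∎

*Proof of Theorem 3.1.* We use the following consequence of the PCP theorem [12, 13]. There are constants $\Delta$ and $0<\alpha_0<\alpha_1$, and a polynomial-time map from 3SAT formulas to graphs of maximum degree at most $\Delta$, with two properties. Satisfiable formulas give $\alpha(\Gamma)\ge\alpha_1\nu$, and unsatisfiable ones give $\alpha(\Gamma)\le\alpha_0\nu$.

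Since $2e(\Gamma)\le\Delta\nu$, the resulting bounds on $A$ differ by a factor of at least

$$\lambda=(\Delta+\alpha_1)/(\Delta+\alpha_0)>1.$$

Apply Lemma 2.2 to $H_d$. The instance has $n=2m^d$ regions and is built in time polynomial in $n$, because its numbers have $O(n\log n)$ bits. By Lemmas 3.2 and 3.3, any approximation ratio below $\lambda^d/2$ decides satisfiability.

For part 1, take $d$ to be a large constant.

For part 2, take $d=\lceil(\log m)^{2/\varepsilon}\rceil$. Then $n$ is quasi-polynomial in $m$, and $(\log n)^{1-\varepsilon}=o(d)$.

For part 3, let the formula have $k$ clauses and take $d=\lceil\sqrt k\rceil$. Since $m=k^{O(1)}$, we have $d\le\log_2 n=O(d\log k)$. Hence $\log n/\log\log n=O(d)$. For a small constant $\gamma$ and large $k$, this gives $n^{\gamma/\log\log n}<\lambda^d/2$. The algorithm would then decide 3SAT in time $2^{O(\sqrt k\log k)}$, whereas ETH excludes time $2^{o(k)}$ [14]. ∎

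## 4 Hardness at a Fixed Margin

The premiums above span an exponential range. In this section, we fix the margin and prove a lower bound of the optimal order.

**Theorem 4.1.** Let $\kappa$ be a sufficiently large constant. In either environment, it is NP-hard to approximate $\mathrm{DET}$ within $(\ln\kappa)/300$ on simple instances with margin at least $1/\kappa$. This remains true with polynomially many indivisible passengers and drivers.

We first state the underlying hard problem, and then place a copy of it at every node of a tree.

### 4.1 A hard family of tuples

Let $F$ be a list of 4-tuples over a finite set $X$, with repetitions allowed, in which every element of $X$ occurs. For $S\subseteq X$, let $\mu(S)$ be the fraction of all tuple entries that lie in $S$. Let $\eta(S)$ be the fraction of tuples lying entirely in $S$.

**Lemma 4.2** (after [9, 10]). For every rational $\delta\in(0,1)$, it is NP-hard to distinguish between the following cases.

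- **Yes:** some $I\subseteq X$ has $\mu(I)=1/2$ and $\eta(I)\le\delta$.
- **No:** every $S\subseteq X$ has $\eta(S)\ge\mu(S)^4-\delta$.

*Proof.* A Label Cover instance is a biregular bipartite graph with a map $\pi_{uw}:[R]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{uw}(\ell(w))=\ell(u)$. For some constant $R=R(\delta)$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\delta^3$ fraction of edges can be satisfied [12, 15].

Choose a uniform left vertex $u$ and two independent neighbors $w,w'$, with maps $\pi,\pi'$. Choose uniform $x,x',z\in\{\pm1\}^R$. Choose sign vectors $\xi,\xi'$ whose coordinates are independently $-1$ with probability $\delta/2$. Set

$$y_i=x_iz_{\pi(i)}\xi_i,\qquad y'_i=-x'_iz_{\pi'(i)}\xi'_i.$$

Let $F$ be a polynomial-size list representing the distribution of $((w,x),(w,y),(w',x'),(w',y'))$. Each entry is a uniform right vertex paired with a uniform sign vector.

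If $\ell$ satisfies all edges, take $I=\{(w,x):x_{\ell(w)}=1\}$. The four relevant signs have product $-\xi_{\ell(w)}\xi'_{\ell(w')}$. They are therefore all positive with probability at most $\delta$.

In the other case, let $f_w(x)$ indicate whether $(w,x)\in S$. For $P\subseteq[R]$, let $\pi_{\rm odd}(P)$ be the set of labels with an odd number of preimages in $P$. Fourier expansion gives

$$\eta(S)=\mathbb E\sum_{\pi_{\rm odd}(P)=\pi'_{\rm odd}(Q)}(-1)^{|Q|}(1-\delta)^{|P|+|Q|}\,\hat f_w(P)^2\,\hat f_{w'}(Q)^2 .$$

The term $P=Q=\emptyset$ contributes at least $\mu(S)^4$, by Jensen's inequality. In a negative term $|Q|$ is odd, so $\pi'_{\rm odd}(Q)$ is nonempty. Hence some $i\in P$ and $i'\in Q$ satisfy $\pi(i)=\pi'(i')$.

Label each $w$ by drawing $P$ with probability $\hat f_w(P)^2$ and taking a uniform element of $P$. Use an arbitrary label if $P$ is empty or no set is drawn. Label each $u$ by making a fresh draw for a random neighbor and projecting it.

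A negative term then contributes at least $\hat f_w(P)^2\hat f_{w'}(Q)^2/(|P||Q|)$ to the probability of satisfying $uw$. Since $1/k\ge\delta(1-\delta)^k$, the negative terms have expected total magnitude at most $\delta^3/\delta^2=\delta$. ∎

### 4.2 A tree with slowly growing thresholds

Fix an integer $K\ge2$. Put $J=K^5$, and take $F$ from Lemma 4.2 with $\delta=1/(2J)$. For $0\le j\le J$, let

$$\omega_j=|F|^{-j},\qquad h_j=(1-K^{-4})^{J-j}.$$

A *cell* of depth $j$ is a sequence $z$ of $j$ members of the list $F$. The empty sequence is the root. For each cell $z$ of depth $j<J$, the network $H$ contains:

- for each $v\in X$, a gate from $z$ to a new node $(z,v)$, with capacity $4\omega_j\mu(v)$, threshold $h_j\omega_j\mu(v)$ and premium $1/h_j$;
- for each $t\in F$ and each distinct $v$ in $t$, an edge from $(z,v)$ to the child cell $zt$, with capacity $\omega_{j+1}$.

**Lemma 4.3.** In the Yes case, $\operatorname{val}(H)\ge K^5/4$.

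*Proof.* Call a cell *live* if none of its tuples lies entirely in $I$. At each depth, at least a $(1-\delta)^J\ge1/2$ fraction of the cells are live. We deliver $\omega_j$ units to every live cell of depth $j$.

In a live cell, close the gates of $I$ and fill them to their thresholds. Such a gate forwards $h_j\omega_{j+1}/4$ units to child $zt$ for each occurrence of its element in $t$. This uses exactly its flow. If $t$ has an entry outside $I$, one such open gate raises the child's total to $\omega_{j+1}$.

No child receives more than $\omega_{j+1}$, so the cell sends at most $\omega_j$. An element $v$ occurs $4|F|\mu(v)$ times, so its gate carries at most $4\omega_j\mu(v)$. The plan is feasible. Each live cell of depth $j<J$ earns $\omega_j/2$, for a total of at least $J/4$. ∎

In the No case, closing many gates cuts the supply to some entire subtrees. A concave potential measures this loss.

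**Lemma 4.4.** In the No case, $\operatorname{val}(H)\le25K^4$.

*Proof.* Fix a plan. For a cell $z$ of depth $j$, write its inflow as $u_zh_j\omega_j$, using outflow for the root. Write the earnings of its gates as $g_z\omega_j$. Let

$$\phi(u)=1-(1+u)^{-1/3}.$$

This function is increasing and concave, with values in $[0,1)$. We claim that every cell of depth less than $J$ satisfies

$$g_z\le24K^4\Big(\phi(u_z)-\mathbb E_{t\in F}\,\phi(u_{zt})\Big)+\frac1K. \tag{4.1}$$

Multiply (4.1) by $\omega_j$ and sum over these cells. The potential terms telescope, so the plan has value at most $24K^4+J/K=25K^4$.

To prove the claim, write $u=u_z$. Let $S$ be the set of elements whose gates are closed in $z$, and let $x=\mu(S)$. Then $g_z\le\min\{x,u\}$. Flow conservation gives $\mathbb E_t\,u_{zt}\le(1-K^{-4})u$. The function

$$\beta(w)=\phi(u)+\phi'(u)(w-u)-\phi(w)$$

is nonnegative and convex, and

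$$\phi(u)-\mathbb E_t\,\phi(u_{zt})\ \ge\ K^{-4}u\phi'(u)+\mathbb E_t\,\beta(u_{zt})\ \ge\ 0. \tag{4.2}$$

*Case 1: $x\le1/K$.* Then (4.1) follows from $g_z\le x$.

*Case 2: $x\le4(1+u)^{-1/3}$.* Considering $u\le1$ and $u\ge1$ separately, we get

$$g_z\le\min\{u,\,4(1+u)^{-1/3}\}\le8u(1+u)^{-4/3}=24u\phi'(u).$$

Now (4.1) follows from (4.2).

*Case 3: neither holds.* Then $\eta(S)\ge x^4-\delta\ge x^4/2$. The children whose tuples lie in $S$ are supplied only by closed gates, which carry at most $xh_j\omega_j$ in total. The average $\bar u$ of $u_{zt}$ over these children is therefore at most $x/\eta(S)\le2/x^3$. Hence $1+\bar u\le3/x^3$.

Using $u\phi'(u)\le\frac13(1+u)^{-1/3}$, we obtain

$$\beta(\bar u)\ge(1+\bar u)^{-1/3}-\tfrac43(1+u)^{-1/3}\ge\tfrac23x-\tfrac13x=\tfrac13x.$$

By convexity, $\mathbb E_t\,\beta(u_{zt})\ge\eta(S)\beta(\bar u)\ge x^5/6$. The right side of (4.1) is thus at least $4K^4x^5\ge x\ge g_z$. ∎

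*Proof of Theorem 4.1.* Take $K=\lfloor(\ln\kappa)/2\rfloor$. Since $K$ is constant, $H$ has polynomial size. Lemmas 4.3 and 4.4 give a gap of $K/100>(\ln\kappa)/300$.

We apply Lemma 2.2 with $L=2J$, $b=1/h_0\le4^K$ and $\bar U\le8J$. Closing all gates of the root shows that $\operatorname{val}(H)\ge1$. The margin is therefore at least $1/(96K^{10}4^K)$, which exceeds $1/\kappa$ for large $\kappa$.

All masses have a polynomially bounded common denominator. After multiplying by it, the passengers and drivers can be listed individually. For a fixed set of closed gates, the best plan is a minimum-cost flow with integer capacities. Indivisibility therefore does not change the optimum. ∎

## 5 Characterization of the Gap

In this section, we round the randomized optimum. The result matches Theorem 4.1 up to a constant factor and gives the exact worst-case value of randomization.

**Theorem 5.1.** A deterministic scheme with profit at least $\mathrm{RAND}/r$ can be computed in polynomial time, where

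1. $r=n+1$ in the static environment;
2. $r=6+2\ln\kappa$ in either environment, if the margin is at least $1/\kappa$ with $\kappa\ge1$;
3. $r=T+1$ in the dynamic environment.

The supremum of $\mathrm{RAND}/\mathrm{DET}$ is exactly $n+1$ over static instances with $n$ regions, and exactly $T+1$ over dynamic instances with horizon $T$.

*Proof.* Take a vertex of the linear program that minimizes GMV among optimal solutions. The columns of the variables $s_{a,k}$ of one arc differ only in row (2.1). Any three are linearly dependent, so each arc uses at most two prices.

Call an arc *mixed* if it uses two prices $p^+>p^-$. Let $s^+$ and $s^-$ be the masses served at these prices, and let $\theta=s^+/(s^++s^-)$. By (2.1), the single price $p^+$ supports a mass $s^+$, and the single price $p^-$ supports a mass $s^++s^-$.

For $t\in(0,1]$, scale all occupied and empty flows by $t$. On each mixed arc, charge $p^+$ if $t\le\theta$ and $p^-$ otherwise. This is a feasible deterministic scheme. Its profit is $t\psi(t)$, where $\psi$ is a left-continuous step function with breakpoints among the values $\theta$, and

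$$\int_0^1\psi(t)\,dt=\mathrm{RAND}.$$

Let $\mathrm{ALG}$ be the best profit among the idle scheme and the schemes constructed in this proof. Testing $t=1$ and the breakpoints ensures that $t\psi(t)\le\mathrm{ALG}$ for all $t$.

*Part 1.* In equality form, the static program has rank at most $|E|+n$. There are $|E|$ rows (2.1), at most $n-1$ independent conservation rows, and one fleet row. Each row (2.1) has a positive variable of its own, possibly its slack, and a mixed arc has at least two. So at most $n$ arcs are mixed, and $\psi$ has at most $n+1$ steps. A step $(t',t]$ contributes $(t-t')\psi(t)\le\mathrm{ALG}$ to the integral.

*Part 2.* Fix $t_0\in(0,1]$ and consider one more scheme, with flow $t_0q$. On mixed arcs with $\theta<t_0$, it serves $s^+$ at price $p^+$. All other vehicles travel empty. Its profit is $Q-t_0\mathrm{COST}$, where $Q=\sum_{\theta<t_0}p^+s^+$. Hence

$$\int_0^{t_0}\psi\le t_0\psi(t_0)+Q\le2\,\mathrm{ALG}+t_0\mathrm{COST}.$$

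Using $\psi(t)\le\mathrm{ALG}/t$ on $[t_0,1]$, we get

$$\mathrm{RAND}\le\big(2+\ln(1/t_0)\big)\mathrm{ALG}+t_0\mathrm{COST}. \tag{5.1}$$

Take $t_0=1/(2\kappa)$. The last term is then at most $\mathrm{RAND}/2$, which proves part 2.

*Part 3.* Let $y$ be optimal dual potentials on the time-expanded nodes, with $y=0$ after time $T$. Dual feasibility along waiting arcs gives $y\ge0$. Let $\lambda_a\ge0$ be the multiplier of (2.1). By complementary slackness, each price in use has reduced profit

$$p_{a,k}-c_a+y(\operatorname{head}a)-y(\operatorname{tail}a)=\lambda_a/D_{a,k}\ge0.$$

Empty trips and waiting arcs in use have reduced profit zero. Decompose the solution into trajectories. The profit of a trajectory is its starting potential plus its reduced profits, and all these terms are nonnegative.

Let $Q_\tau$ be the total reduced profit from high prices on mixed arcs departing at time $\tau$, and let $Q_0=\mathrm{RAND}-\sum_{\tau=1}^TQ_\tau$. Charging the low price on every mixed arc earns at least $Q_0$.

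For $\tau\ge1$, idle the drivers whose trajectories pay a low price on a mixed arc at time $\tau$. Charge the high price on the mixed arcs at that time, and the low price on all other mixed arcs. Every term of $Q_\tau$ is kept and all other terms stay nonnegative, so this scheme earns at least $Q_\tau$. The best of these $T+1$ schemes proves part 3.

*Tightness.* Let $\Lambda$ be a large integer. Take $k$ edges, traversed in the order $k,k-1,\dots,1$, each of cost $c=1+\sum_{i=1}^k\Lambda^i$. The base value is $c+1$ on edge 1 and $c$ on the others. Edge $i$ has a mass $\Lambda$ of requests. A mass $\Lambda^{-i}$ of them will pay $\Lambda^i$ above the base value, and the rest have the base value.

- In the static environment, let $k=n$. The edges form a cycle and have travel time $\Lambda$. Masses are measured in units of $1/(n\Lambda)$, so the fleet supports flow 1.
- In the dynamic environment, let $k=T$. The edges form a path with unit travel times, closed by an edge without requests. All drivers start at its first node, and the requests on edge $i$ appear at time $T+1-i$.

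A randomized scheme can serve $(1-1/\Lambda)\Lambda^{-i}$ at the high price on edge $i$ and fill up to flow 1 at the base price. This satisfies (2.1) and earns $1+k(1-1/\Lambda)$.

In a deterministic scheme, the choice of $c$ lets us discard all cycles or trajectories with an empty trip. Let $i$ be the largest index with the high price, or 0 if there is none. Edges traversed before edge $\max\{i,1\}$ earn nothing, and the flow from that edge onward is at most $\Lambda^{-i}$. The profit is at most

$$\Lambda^{-i}(1+\Lambda+\dots+\Lambda^i)\le\Lambda/(\Lambda-1).$$

As $\Lambda\to\infty$, the ratio tends to $k+1$. ∎

### 5.1 Economic interpretation

On a mixed arc, the high price earns a premium, while the low price attracts passengers who cover the cost of moving vehicles. A lottery does both. With a single price, the platform can do both only by paying for empty trips. This is why the margin governs the loss. When costs vanish, (5.1) with $t_0=1$ gives a factor of two. Part 2 of Theorem 5.1 also shows that the thin margins in Theorem 3.1 are unavoidable.

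### 5.2 Insights for applications

*1. Rounding.* At a fixed margin, no polynomial-time method improves the worst-case guarantee of Theorem 5.1(2) by more than an absolute constant factor, unless P = NP. The program of [1] is therefore a sound starting point even for a platform that cannot use lotteries.

*2. The role of stability.* Our static lower bounds concern stable schemes, and this restriction is needed. With constant demand, a platform can run the randomized optimum at half speed, allotting $2\Delta\tau(e)$ steps to each trip. High-price and empty trips depart in even steps, and low-price trips depart in the following odd steps. This earns $\mathrm{RAND}/2$ per step with one price per route at a time. With time-varying demand there is no such remedy, since our dynamic lower bounds already allow prices to change at every step.

## References

[1] M. Chen, W. Shen, P. Tang, S. Zuo. An economic approach to vehicle dispatching for ride sharing. arXiv:1707.01625, 2017.

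[2] Z. Zhao, X. Chen, X. Zhang, Y. Zhou. Dynamic car dispatching and pricing: revenue and fairness for ridesharing platforms. arXiv:2207.06318, 2022.

[3] S. Banerjee, D. Freund, T. Lykouris. Pricing and optimization in shared vehicle systems: an approximation framework. *Operations Research* 70(3), 2022.

[4] K. Bhawalkar, K. Kollias, M. Purohit. Revenue maximization in transportation networks. APPROX 2021.

[5] A. Waserhole, V. Jost, N. Brauner. Vehicle sharing system optimization: scenario-based approach. Technical report, 2013.

[6] D. Karger, R. Motwani, G. Ramkumar. On approximating the longest path in a graph. *Algorithmica* 18, 1997.

[7] G. Duarte et al. Computing the largest bond and the maximum connected cut of a graph. arXiv:2007.04513, 2020.

[8] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC 2003.

[9] J. Håstad. Some optimal inapproximability results. *JACM* 48(4), 2001.

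[10] J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within $2-\varepsilon$. STOC 2002.

[11] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. SODA 2005.

[12] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM* 45(3), 1998.

[13] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS* 43(3), 1991.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63(4), 2001.

[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 1998.
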